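# Planning in Hierarchies of Bounded-Size Machines: Linear Time for Any Alphabet and Inverse-Ackermann Online Time for Fixed Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal planning between two states of a hierarchical finite state machine with non-negative real costs, given as an explicit tree of $N$ machines of depth $d$. For machines of bounded size over a fixed alphabet, the planner of Stefansson and Johansson takes $O(N)$ time offline, $O(d\log d)$ time online, and $O(d)$ time per input of the plan. We keep the offline time and reduce the other two bounds to $O(\alpha(d))$ and $O(1)$, where $\alpha$ is the inverse Ackermann function. We also prove that this online time is optimal for deterministic planners that have a linear offline step and only add, subtract and compare costs. A second planner removes the dependence on the alphabet. For machines with a bounded number of states, both of its steps take time linear in the number of states and defined transitions, whereas the earlier bounds can be cubic in this number.

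## I. Introduction

### A. Motivation

A hierarchical finite state machine (HFSM) describes a large system by nesting small machines inside the states of other machines [4]. Stefansson and Johansson [1] added transition costs to the formalism of [5], obtaining hierarchical Mealy machines (HiMMs), and showed how to plan optimally in them. Their offline step tabulates the cost of leaving each machine with each input. Their planning equivalence theorem then confines the online search to the machines above the initial state and the goal state.

This leaves two sources of inefficiency. The online step visits every layer of the hierarchy, both to find a plan and, in the worst case, to produce each of its inputs. Moreover, every machine pays for the whole alphabet. If each room of a building has its own commands, the alphabet grows with the building, although each machine uses only a few inputs. We ask how much of this work is necessary.

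### B. Contribution

Let the HiMM have $N$ machines, $n$ nodes, $m$ defined transitions, $k$ inputs, depth $d$, and at most $b$ states per machine. The *online time* is the time to return the optimal cost and the first input of an optimal plan. The *delay* is the worst-case time for each later input. The table gives asymptotic bounds, where $\kappa\ge4$ is a free parameter and $\alpha_\kappa$ is an inverse Ackermann function.

| | Offline time | Online time | Delay |
|---|---|---|---|
| [1] | $N(bk+(b+k)\log(b+k))$ | $db(k+\log b)+k^2d+kd\log(kd)$ | $d$ |
| Theorem 2 | $m+n\log b$ | $\min\{m+n\log b,\ db(k+\log b)\}$ | $1$ |
| Theorem 3 | $n(\kappa k^3+bk+b\log b)$ | $k^2\alpha_\kappa(d)$ | $1$ |

There are three contributions.

Firstly, we give a planner whose bounds are never worse than those of [1] and which is linear in the size of the HiMM for bounded $b$, whatever the alphabet (Theorem 2). For instance, if $b$ is bounded and $m,k,d=\Theta(N)$, the bounds of [1] are $O(N^2\log N)$ offline and $O(N^3)$ online. Both become $O(N)$.

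Secondly, we strengthen the planning equivalence of [1] to a formula for the optimal cost that involves no search (Theorem 1). For bounded $b$ and $k$, it yields offline time $O(\kappa N)$, online time $O(\alpha_\kappa(d))$ and constant delay (Theorem 3).

Thirdly, we show that this trade-off is optimal for every $\kappa$ (Theorem 4). The lower bound needs only two inputs and six states per machine. It applies to every deterministic planner that accesses the costs through signs of affine functions.

### C. Related Work

The planner of [1] was extended to modifications of the HiMM in [2] and to compactly stored identical machines in [3]. Both papers retain the online time $O(d\log d)$ for bounded $b$ and $k$. We use their exit costs and local searches. The acyclic-connected tree [6] exploits nesting for single-source shortest paths in explicit graphs. Flattening an HiMM to such a graph can turn $m$ transitions into $\Theta(nk)$ arcs. Distances in recursive state machines, which have explicit entries and exits, are studied in [8].

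For bounded $b$ and $k$, an HiMM can be modelled by a graph of bounded treewidth. The oracle of Chaudhuri and Zaroliagis [7] then gives the optimal *cost* in time $O(\alpha(n))$ after linear preprocessing. Theorem 3 uses the same tool as that oracle, namely the tree products of Alon and Schieber [9] and Chazelle [10]. It adds a bound in terms of the depth and delivers the *plan* with constant delay. For the delay we use the idea of real-time traversal of grammar-compressed words [11].

Inverse-Ackermann lower bounds are known for semigroup products [9] and, by Pettie [12], for online verification of minimum spanning trees (see [18] for recent related work). Pettie's bound counts comparisons of edge weights. A planner also compares sums of costs, and may store and subtract them, so neither result applies to it. Our hard instance follows Pettie's in using an Ackermann recursion over the levels of a tree. To handle sums, we use a volume argument for convex sets, followed by a dimension argument that goes back to Rabin [13]. We know of no earlier inverse-Ackermann bound for such queries under arbitrary linear tests.

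### D. Outline

Section II defines the problem. Section III develops the two planners, Section IV gives the lower bound, and Section V concludes. The proofs are collected in the Appendix.

## II. Problem Formulation

### A. Hierarchical Finite State Machines

We use the model of [1], written in terms of its tree of nodes.

**Definition 1 (Mealy machine).** A Mealy machine (MM) over $\Sigma$ has a finite set of states, a start state, a partial transition function $\delta$, and a real cost $\gamma(q,x)\ge0$ for each pair at which $\delta(q,x)$ is defined.

**Definition 2 (HiMM).** An HiMM is a finite tree of *nodes* with root $\top$. The children of each internal node $v$ form the state set $Q_v$ of an MM $M_v$, whose start state is $\sigma(v)$. No transition is defined at $\top$. The leaves are the *states* of the HiMM, and $S(v)$ is the set of leaves in the subtree of $v$. We put $\operatorname{start}(v)=v$ for a leaf and $\operatorname{start}(v)=\operatorname{start}(\sigma(v))$ otherwise.

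Every node counts as its own ancestor. Given a node $q$ and an input $x$, let $w$ be the lowest ancestor of $q$ at which $x$ is defined. We say that $x$ *fires* at $w$, and set
$$\psi(q,x)=\operatorname{start}(\delta(w,x)),\qquad \chi(q,x)=\gamma(w,x).$$
Applying $x$ in state $q$ moves the HiMM to $\psi(q,x)$ at cost $\chi(q,x)$. If there is no such $w$, the HiMM stops and $\chi(q,x)=\infty$.

The depth $d$ is the height of the tree, and we take $b\ge2$. The HiMM is given by lists of its nodes and defined transitions. Inputs are numbered $1,\dots,k$, and unused ones are discarded, so $k\le m$.

### B. Problem Statement

A *plan* is a word over $\Sigma$. Let $D(s,t)$ be the least cumulative cost of a plan leading from state $s$ to state $t$. The empty plan is allowed, and $\min\emptyset=\infty$. After an offline step that sees only the HiMM, a planner receives states $s\ne t$. It must return $D(s,t)$ and, if this is finite, the inputs of an optimal plan in order. Our algorithms run on a RAM with logarithmic-size words for indices, and they only add and compare costs.

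Write $F^{(i)}$ for the $i$-fold iterate of $F$, and define
$$F_0(z)=2^z,\qquad F_{j+1}(z)=F_j^{(z)}(z),\qquad \alpha_\kappa(d)=\min\{j\ge1:F_j(\kappa)\ge d\}$$
for integers $\kappa\ge4$. Up to a constant factor, $\alpha_\kappa(d)$ is the usual two-parameter inverse Ackermann function $\alpha(\kappa d,d)$. Multiplying $\kappa$ or $d$ by a constant changes it by $O(1)$. We write $\alpha=\alpha_4$.

## III. Hierarchical Planning

### A. Overview

Both planners track the cost of leaving larger and larger subtrees around $s$. The first updates these costs layer by layer, handling only the inputs mentioned in each layer. The second writes each update as a matrix and skips layers using stored products.

A plan is *inside* a node $q$ if all its inputs fire at proper descendants of $q$. For $s,t\in S(q)$, let $D_q(s,t)$ be the least cost of a plan inside $q$ from $s$ to $t$. Thus $D=D_\top$. An input is *free in $q$ at $t$* if it is undefined at every node on the path from $t$ to $q$, with $q$ excluded. Define
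$$e_q(s,x)=\min\{D_q(s,t): t\in S(q),\ x\text{ is free in }q\text{ at }t\},\qquad c^q_x=e_q(\operatorname{start}(q),x).$$
The numbers $c^q_x$ play the role of the optimal exit costs of [1]. Let $\beta(q,x)$ be $\infty$ if $\delta(q,x)$ is defined and $0$ otherwise, and put $f^q_x=c^q_x+\beta(q,x)$.

The *local graph* $G_v$ has vertex set $Q_v$ and, for each transition of $M_v$, an arc $q\to\delta(q,x)$ of weight $c^q_x+\gamma(q,x)$. Its distance function is $\operatorname{dist}_v$. For $q\in Q_v$, put $p(q)=\operatorname{dist}_v(\sigma(v),q)$.

**Lemma 1 (One layer).** *Let $u\in Q_v$ and $s\in S(u)$, and put $r(q)=D_v(s,\operatorname{start}(q))$ for $q\in Q_v$.*

1. *The values $r(q)$ are the distances in $G_v$ from the initial labels $D_u(s,\operatorname{start}(u))$ at $u$ and $e_u(s,y)+\gamma(u,y)$ at $\delta(u,y)$, for each $y$ defined at $u$.*
2. *Let $t\in S(q)$. If $q\neq u$, then $D_v(s,t)=r(q)+D_q(\operatorname{start}(q),t)$. If $q=u$, then $D_v(s,t)$ is the minimum of this sum and $D_u(s,t)$.*
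3. *$e_v(s,x)=\min\{e_u(s,x)+\beta(u,x),\ \min_{q\in Q_v}(r(q)+f^q_x)\}$.*
4. *If $s=\operatorname{start}(u)$, then $r(q)=\operatorname{dist}_v(u,q)$.*

Taking $u=\sigma(v)$ and iterating gives
$$D_g(\operatorname{start}(g),t)=\sum_{q}p(q)\qquad(t\in S(g)),\tag{1}$$
where $q$ runs down the path from $g$ to $t$, with $g$ excluded.

### B. Offline Step

There are $nk$ exit costs, so we cannot afford to list them. Call a node a *head* if it is not the start state of an MM. In particular, $\top$ is a head. The paths from the heads $q$ down to $\operatorname{start}(q)$ partition the nodes. Let $\Sigma(q)$ be the set of inputs defined somewhere on the path of $q$. Then
$$\sum_{q\text{ head}}|\Sigma(q)|\le m,\qquad f^q_x=0\ \text{ for }x\notin\Sigma(q).\tag{2}$$
The second claim is witnessed by the empty plan. Hence the lists $L(q)=\{(x,f^q_x):x\in\Sigma(q)\}$ describe $f^q$ for all heads in space $O(m)$. The following procedure needs $f^q$ only for heads.

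**Algorithm 1 (Sweep).** The input is an upward path $s=u_0,u_1,\dots,u_h$ from a state $s$. Set $\rho_0=0$ and $a_0(x)=0$ for all $x$. For $i=0,\dots,h-1$, with $v=u_{i+1}$:

1. Compute $r_i$ by Dijkstra's algorithm in $G_v$, from the label $\rho_i$ at $u_i$ and the labels $a_i(y)+\gamma(u_i,y)$ at $\delta(u_i,y)$.
2. Set $\rho_{i+1}=r_i(\sigma(v))$.
3. Set $a_{i+1}(x)=\min\{a_i(x)+\beta(u_i,x),\ \min_{q\in Q_v\setminus\{\sigma(v)\}}(r_i(q)+f^q_x)\}$ for all $x$.

Plans that return to the start of the current subtree are represented by the single number $\rho_i$. This is why step 3 can omit $\sigma(v)$.

**Proposition 1.** *Algorithm 1 satisfies $\rho_i=D_{u_i}(s,\operatorname{start}(u_i))$,*
$$r_i(q)=D_{u_{i+1}}(s,\operatorname{start}(q)),\qquad e_{u_i}(s,x)=\min\{a_i(x),\ \rho_i+c^{u_i}_x\}.$$
*If $s=\operatorname{start}(u_i)$, then $a_i(x)=c^{u_i}_x$.*

Step 3 is performed implicitly, which gives the following bound.

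**Proposition 2.** *Let $m_v$ be the number of transitions of $M_v$. After a one-time initialisation in time $O(k)$, a sweep can be run in time*
$$O\Big(\sum_{v\in\{u_1,\dots,u_h\}}\Big[m_v+|Q_v|\log b+\sum_{q\in Q_v\setminus\{\sigma(v)\}}|\Sigma(q)|\Big]\Big),$$
*plus $O(1)$ amortised time for each request for a value $a_i(x)$ at the current layer.*

The offline step takes the heads $q$ in postorder and sweeps from $\operatorname{start}(q)$ to $q$. At layer $i$, all children of $u_{i+1}$ other than $u_i$ are heads that have already been processed. By Proposition 1, the arcs out of $u_i$ have weights $a_i(y)+\gamma(u_i,y)$, which we store before step 1. Step 1 then yields $r_i=p$. At the end of the sweep, reading $a_h(x)$ for $x\in\Sigma(q)$ gives $L(q)$ and the weights of the arcs out of $q$.

**Proposition 3.** *The offline step computes all local graphs, all values $p(q)$ and all lists $L(q)$ in time $O(m+n\log b)$.*

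### C. Online Step: Theory

Let $\otimes$ denote the $(\min,+)$ product. For $u\in Q_v$, define a $k\times k$ matrix $A_u$ as follows. If $\delta(u,x)$ is defined, then
$$A_u(x,y)=\gamma(u,x)+\min_{q\in Q_v}\big(\operatorname{dist}_v(\delta(u,x),q)+f^q_y\big).$$
Otherwise $A_u(x,y)$ is $0$ for $y=x$ and $\infty$ for $y\ne x$. For $u,g\in Q_v$, define the vector
$$B_{u,g}(x)=\chi(u,x)+D(\psi(u,x),\operatorname{start}(g)),$$
with value $\infty$ if $\chi(u,x)=\infty$. It accounts for all detours through higher layers. None of these quantities depends on the planning objective.

**Theorem 1 (Planning equivalence).** *Let $s\ne t$ be states. Let $s=u_0,\dots,u_j$ and $t=g_0,\dots,g_l$ be the upward paths ending at children of their lowest common ancestor. Then*
$$D(s,t)=\mathbf 0^{\mathsf T}\otimes A_{u_0}\otimes\cdots\otimes A_{u_{j-1}}\otimes B_{u_j,g_l}\;+\;p(g_{l-1})+\cdots+p(g_0),\tag{3}$$
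*where $\mathbf 0$ is the all-zero vector.*

The vectors $B$ can be computed from the root downwards. Put $R_v=B_{v,v}$ for $v\ne\top$, and $R_\top\equiv\infty$.

**Proposition 4.** *For $u,g\in Q_v$,*
$$B_{u,g}(x)=\min\{\gamma(u,x)+\operatorname{dist}_v(\delta(u,x),g),\ (A_u\otimes R_v)(x)+p(g)\},$$
*where the first term is omitted if $\delta(u,x)$ is undefined.*

### D. Online Step: Algorithm

*1) The sweep planner.* Sweep from $s$ to $\top$. For each $i$ with $t\in S(u_{i+1})$, let $q_i$ be the child of $u_{i+1}$ above $t$. Repeated use of Lemma 1(2) gives
$$D(s,t)=\min_i\big(r_i(q_i)+D_{q_i}(\operatorname{start}(q_i),t)\big).\tag{4}$$
The second summands are obtained from (1) in one pass from $t$ upwards.

**Theorem 2.** *For every HiMM, the sweep planner has offline time $O(m+n\log b)$, online time $O(\min\{m+n\log b,\ db(k+\log b)\})$ and delay $O(1)$.*

*2) The product planner.* Offline, compute all $A_u$ and $B_{u,g}$, and store products of the $A_u$ and sums of the $p(q)$ along selected paths. Online, evaluate (3) from left to right with the stored values.

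**Theorem 3.** *For every HiMM and integer $\kappa\ge4$, the product planner has offline time $O(n(\kappa k^3+bk+b\log b))$, online time $O(k^2\alpha_\kappa(d))$ and delay $O(1)$. For bounded $b$ and $k$, it achieves offline time $O(N)$ with online time $O(\alpha(d))$.*

*3) Producing the plan.* In both planners, each finite number carries a word that attains it. The cost $\gamma(q,x)$ carries the letter $x$, and the constant zero carries the empty word. A sum carries the concatenation of the words of its terms, and a minimum carries the word of a minimiser. A concatenation is stored as two pointers. The delay bounds follow from the next result.

**Proposition 5.** *After additional work linear in the offline time, the concatenation of any given list of nonempty stored words can be written out in $O(1)$ worst-case time per letter.*

## IV. Lower Bound

### A. Setup

The *shape* of an HiMM consists of all its data except the costs. A *linear test* returns the sign of an affine function of the costs.

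**Definition 3 (Linear planner).** A linear planner for a shape consists of an offline decision tree of linear tests and, for each leaf of this tree and each pair $(s,t)$, an online decision tree of linear tests. For all positive costs with $D(s,t)<\infty$, the online leaf reached must name the first input of an optimal plan.

Only tests are counted, so storage and all other computation are free. Consider a deterministic algorithm that adds, subtracts and compares costs. Each real number it holds is an affine function of the costs, determined by the outcomes of earlier comparisons. The algorithm is therefore a linear planner. This covers the planners of [1]–[3] and of Section III.

### B. Result

**Theorem 4.** *For all integers $\kappa\ge4$ and $d\ge1$, there is a shape of depth $d$, with two inputs, at most six states per MM and $N=2^d-1$ MMs, with the following property. Every linear planner that makes at most $\kappa N$ offline tests makes at least*
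$$\lfloor\alpha_\kappa(d)/2\rfloor-1$$
*online tests for some positive costs and some pair $(s,t)$. The same holds if the online leaves must instead give an affine function of the costs that equals $D(s,t)$.*

Fix $b\ge6$ and $k\ge2$. Theorems 3 and 4 together show that, with offline time $O(\kappa N)$, the best worst-case online time in this model is $\Theta(\alpha_\kappa(d))$.

*Remark.* The flat graphs of these shapes have bounded treewidth. Hence the query time of [7] is also optimal among deterministic oracles with linear preprocessing that add, subtract and compare real weights.

## V. Conclusion

For machines of bounded size, optimal planning takes linear time for any alphabet. For a fixed alphabet, a linear offline step reduces the online time to $O(\alpha(d))$ with constant delay, and no linear planner with linearly many offline tests does better in the worst case.

The lower bound concerns the time until the first input or the cost is known. It does not cover multiplication of costs or bit operations on integer costs. The best dependence of the online time on $k$ remains open, as does the practical performance of the two planners, which we have not measured.

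## Appendix

### A. Proof of Lemma 1

Cut a plan inside $v$ at the inputs that fire at children of $v$. If there are none, the plan is inside $u$. Otherwise, the first piece is inside $u$, and each later piece starts at $\operatorname{start}(q)$ and is inside $q$ for some child $q$. Every piece except the last ends at a state where the next input is free.

The cost and destination of a cutting input depend only on that input and the child at which it fires. The pieces can therefore be optimised independently. Put
$$r^\circ(q)=\min_{y\text{ defined at }u}\big(e_u(s,y)+\gamma(u,y)+\operatorname{dist}_v(\delta(u,y),q)\big).$$
For $t\in S(q)$, we conclude that $D_v(s,t)$ equals $r^\circ(q)+D_q(\operatorname{start}(q),t)$ if $q\ne u$. If $q=u$, it is the minimum of this sum and $D_u(s,t)$.

An input $x$ is free in $v$ at $t\in S(q)$ exactly when it is free in $q$ at $t$ and undefined at $q$. Minimising over such $t$ gives
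$$e_v(s,x)=\min\{e_u(s,x)+\beta(u,x),\ \min_q(r^\circ(q)+f^q_x)\}.\tag{5}$$

Let $\rho=D_u(s,\operatorname{start}(u))$. Taking $t=\operatorname{start}(q)$ shows that $r(q)=r^\circ(q)$ for $q\ne u$, and $r(u)=\min\{\rho,r^\circ(u)\}$. Concatenation of plans gives
$$e_u(s,y)\le\rho+c^u_y,\qquad D_u(s,t)\le\rho+D_u(\operatorname{start}(u),t).$$
By the first inequality, the label $\rho$ at $u$ improves no other distance, which proves (1). By both inequalities, we may replace $r^\circ$ by $r$ above, which proves (2) and (3). If $s=\operatorname{start}(u)$, the labels in (1) are $0$ at $u$ and the weights of the arcs out of $u$. This proves (4). ∎

### B. Proof of Proposition 1

We use induction on $i$. The claims about $\rho_0$, $a_0$ and $e_{u_0}$ hold because $u_0$ is a leaf. Assume the claims about $\rho_i$, $a_i$ and $e_{u_i}$, and let $v=u_{i+1}$.

Lemma 1(1) requires the label $\min\{a_i(y),\rho_i+c^{u_i}_y\}+\gamma(u_i,y)$ at $\delta(u_i,y)$. Step 1 supplies the first alternative directly, and the second through the arc out of $u_i$. Thus $r_i$ and $\rho_{i+1}$ are correct. Lemma 1(3) and $r_i(u_i)\le\rho_i$ give
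$$e_v(s,x)=\min\{a_i(x)+\beta(u_i,x),\ \min_{q\in Q_v}(r_i(q)+f^q_x)\}=\min\{a_{i+1}(x),\ \rho_{i+1}+f^{\sigma(v)}_x\}.$$
Since $c^v_x\le f^{\sigma(v)}_x$ and $e_v(s,x)\le\rho_{i+1}+c^v_x$, we may replace $f^{\sigma(v)}_x$ by $c^v_x$.

Finally, suppose $s=\operatorname{start}(v)$. Then $u_i=\sigma(v)$, $a_i=c^{u_i}$ and $r_i=p$. Step 3 coincides with the formula of Lemma 1(3), whose term for $q=u_i$ is redundant. Hence $a_{i+1}=c^v$. ∎

### C. Proofs of Propositions 2 and 3

Step 1 takes time $O(m_v+|Q_v|\log b)$ by [14], apart from reading $a_i(y)$ for the inputs defined at $u_i$. It also orders the heads $q_1,q_2,\dots$ in $Q_v$ by nondecreasing $r_i$, with unreachable heads last. Let $\mu_i=r_i(q_1)$, or $\mu_i=\infty$ if $Q_v$ contains no head.

Call $x$ *touched* at layer $i$ if it is defined at $u_i$ or belongs to some $\Sigma(q_j)$. By (2), every untouched input satisfies $a_{i+1}(x)=\min\{a_i(x),\mu_i\}$.

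For each $x$ we keep a record $(j,a_j(x))$, where $j-1$ is the last layer at which $x$ was touched. Initially the record is $(0,0)$. At layer $i$,
$$a_i(x)=\min\{a_j(x),\mu_j,\dots,\mu_{i-1}\}.$$

To evaluate this, keep the suffix minima of $\mu_0,\dots,\mu_{i-1}$ on a stack. With each, keep the interval of indices $j$ for which it is the answer. Appending $\mu_i$ pops the larger values and merges their intervals with $\{i\}$. There are at most $h$ unions, all between adjacent intervals. Gabow and Tarjan [15] perform these unions and any $z$ interleaved finds in total time $O(h+z)$. So reading $a_i(x)$ takes amortised constant time.

It remains to compute $\min_j(r_i(q_j)+f^{q_j}_x)$ for the touched inputs. Scan $L(q_1),L(q_2),\dots$ in order, and maintain two quantities for each touched $x$:

- the minimum of $r_i(q_j)+f^{q_j}_x$ over the lists that contain $x$;
- a counter that starts at $1$ and is incremented when $x$ occurs in the list whose index equals the counter.

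The final counter is the first index $j$ with $x\notin\Sigma(q_j)$, if there is one. By (2) and the ordering, $r_i(q_j)$ is then the minimum over all lists that do not contain $x$. The work is linear in $|Q_v|$, $m_v$ and the total length of the lists.

Records and counters are kept in arrays indexed by $\Sigma$. After use, only the touched entries are reset. This proves Proposition 2.

In the offline step, each MM belongs to exactly one sweep. The final reads number $\sum_q|\Sigma(q)|$. Proposition 3 now follows from Proposition 2, (2) and $k\le m$. ∎

### D. Proofs of Theorem 1 and Proposition 4

We need two facts about entering a subtree.

**Lemma 2.** *(i) If an input fires at a node that is not a proper descendant of $g$ and leads into $S(g)$, then it leads to $\operatorname{start}(g)$.*

*(ii) If $t\in S(g)$, and either $s\notin S(g)$ or $s=\operatorname{start}(g)$, then*
$$D(s,t)=D(s,\operatorname{start}(g))+D_g(\operatorname{start}(g),t).$$

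*Proof.* (i) The input leads to $\operatorname{start}(q)$, where $q$ belongs to the same MM as the firing node. So $q$ is not a proper descendant of $g$. Both $q$ and $g$ are ancestors of $\operatorname{start}(q)$. Hence $g$ lies on the path from $q$ to $\operatorname{start}(q)$, and $\operatorname{start}(g)=\operatorname{start}(q)$.

(ii) The inequality $\le$ follows by concatenation. Conversely, take a plan from $s$ to $t$, and consider its longest suffix inside $g$. This suffix starts in $S(g)$. If it is the whole plan, it starts at $\operatorname{start}(g)$ by assumption. Otherwise it does so by (i). ∎

*Proof of Theorem 1.* By the definition of $A_u$, equation (5) says that $e_v(s,\cdot)=e_u(s,\cdot)\otimes A_u$. Since $e_s(s,\cdot)=\mathbf 0^{\mathsf T}$, we get
$$e_{u_j}(s,\cdot)=\mathbf 0^{\mathsf T}\otimes A_{u_0}\otimes\cdots\otimes A_{u_{j-1}}.$$
A plan from $s$ to $\operatorname{start}(g_l)$ is not inside $u_j$. Cutting it before the first input that does not fire at a proper descendant of $u_j$ gives
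$$D(s,\operatorname{start}(g_l))=\min_x\big(e_{u_j}(s,x)+B_{u_j,g_l}(x)\big).$$
Lemma 2(ii) with $g=g_l$, together with (1), yields (3). ∎

*Proof of Proposition 4.* If $\psi(v,y)$ is defined, then by Lemma 2(i) it is either outside $S(v)$ or equal to $\operatorname{start}(v)$. Lemma 2(ii) and (1) therefore give
$$\chi(v,y)+D(\psi(v,y),\operatorname{start}(g))=R_v(y)+p(g).\tag{6}$$
Both sides are infinite if $\psi(v,y)$ is undefined.

If $x$ is undefined at $u$, then $B_{u,g}(x)$ is the left side of (6) with $y=x$, and $(A_u\otimes R_v)(x)=R_v(x)$, as required.

Otherwise let $q=\delta(u,x)$, and consider plans from $\operatorname{start}(q)$ to $\operatorname{start}(g)$. By Lemma 1(4), the best one inside $v$ costs $\operatorname{dist}_v(q,g)$. Any other plan has a first input $y$ that does not fire at a proper descendant of $v$. By (6), the best such plan costs $e_v(\operatorname{start}(q),y)+R_v(y)+p(g)$. Finally, Lemma 1(3) and (4) give $\gamma(u,x)+e_v(\operatorname{start}(q),y)=A_u(x,y)$. ∎

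### E. Proof of Proposition 5

If one term of a sum carries the empty word, reuse the word of the other term. Then every nonempty stored word is a letter or a concatenation $W=W'W''$ of two earlier nonempty words.

Make $W'$ the parent of $W$. This defines a forest whose roots are letters. With linear preprocessing, the ancestor of a vertex at any given depth can be found in constant time [16]. If $W_0,\dots,W_l=W$ is the path from a root to $W$, then
$$W=W_0\,W_1''\cdots W_l''.$$

We keep a stack in which a pair $(W,i)$ stands for the suffix $W_i''\cdots W_l''$. To *open* $W$, output $W_0$ and push $(W,1)$ if $l\ge1$. To produce the next letter, pop $(W,i)$, push $(W,i+1)$ if $i<l$, and open $W_i''$. If the stack is empty, open the next word of the list instead. Each step takes constant time and outputs exactly one letter, in the correct order. ∎

### F. Proofs of Theorems 2 and 3

Every sum in our formulas is the cost of a concatenation of plans, in the order written. So the word carried by the final value is an optimal plan. In both online steps, this value is a sum of numbers stored offline. Backtracking through the minimisations lists these numbers within the online time, and we discard those with empty words. Proposition 5 then gives the first input and the delay bound. It remains to bound the time for computing costs.

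*Theorem 2.* The offline bound is Proposition 3. The online sweep visits each MM at most once, so it takes time $O(m+n\log b)$ by Proposition 2 and (2). It also has at most $d$ layers, each costing $O(bk+b\log b)$. Evaluating (4) takes time $O(d)$. ∎

*Theorem 3.* Working from the leaves upwards, compute $\operatorname{dist}_v$ by running Dijkstra's algorithm from every $u\in Q_v$. Then compute $\min_q(\operatorname{dist}_v(u,q)+f^q_y)$ for all $u$ and $y$. These values give $c^v$ and the matrices $A_u$. Next apply Proposition 4 from the root downwards. The total time is $O(n(k^2+bk+b\log b))$.

We use the following result [9], [10]. Suppose the $\nu$ vertices of a rooted tree are labelled by elements of a semigroup, not necessarily commutative. Using $O(\kappa\nu)$ time and semigroup operations, one can store products along certain paths so that the product along any upward or downward path is a product of $O(\alpha_\kappa(\nu))$ stored ones. These are located in time $O(\alpha_\kappa(\nu))$.

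To replace the size of the tree by its depth, list the nodes in preorder and cut the list into groups of $d$ consecutive nodes, the last possibly smaller. Subtrees are intervals in preorder. So if an ancestor of a group member lies outside the group, it is an ancestor of the first member. Each group together with all its ancestors therefore forms a tree with at most $2d$ nodes, and these trees have total size $O(n)$.

Apply the cited result to each of these trees, once for the matrices $A_u$ and once for the numbers $p(q)$. This takes time $O(\kappa nk^3)$. Every upward or downward path lies in the tree of the group of its lowest node.

Online, $u_j$ and $g_l$ are found in constant time by lowest common ancestor and level ancestor queries [16], [17]. Formula (3) then needs $O(\alpha_\kappa(2d))=O(\alpha_\kappa(d))$ vector–matrix products and additions, each taking time $O(k^2)$. The last claim follows from $n\le bN+1$ with $\kappa=4$. ∎

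### G. Proof of Theorem 4

The outcomes of the offline tests confine the costs to a convex set of large volume. We show that such a set contains a point at which many plans tie for some pair $(s,t)$. Resolving these ties requires many online tests.

**Schemes.** A *scheme* assigns to each level $h=0,\dots,H-1$ a nonempty open interval $J_h\subseteq(0,1)$ and a threshold $\theta_h\in(0,1]$. For integers $\tau\ge0$ and $\kappa\ge4$, we define a scheme $\mathcal S(\tau,\kappa)$ with $H_\tau(\kappa)$ levels.

In every scheme, level $0$ has $J_0=(0,1)$ and $\theta_0=1$. For $\tau=0$ there are no other levels. For $\tau\ge1$, let $K=2^{4\kappa^2+2}$ and append $K$ *blocks* of levels. Block $i$ starts at level $h_i$ and is the image of $\mathcal S(\tau-1,\kappa_i)$ under the map $\xi\mapsto(i-1+\xi)/K$, where
$$h_1=1,\qquad \kappa_i=2\kappa K\,2^{h_i},\qquad h_{i+1}=h_i+H_{\tau-1}(\kappa_i).$$
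Thus $H_\tau(\kappa)=h_{K+1}$.

**Lemma 3.** $H_\tau(\kappa)\le F_{2\tau}(\kappa)$.

*Proof.* The functions $F_j(z)$ are nondecreasing in both $j$ and $z$, and $F_j(z)\ge2^z$. The case $\tau=0$ is clear. For $\tau\ge1$, put $F=F_{2\tau-2}$. By induction,
$$\kappa_{i+1}=\kappa_i2^{H_{\tau-1}(\kappa_i)}\le2^{2F(\kappa_i)}\le F^{(3)}(\kappa_i).$$
Also $3K\le\kappa_1=\kappa\,2^{4\kappa^2+4}\le F_0^{(3)}(\kappa)$ for $\kappa\ge4$. Hence
$$h_{K+1}\le\kappa_{K+1}\le F^{(3K)}(\kappa_1)\le F_{2\tau-1}(\kappa_1)\le F_{2\tau-1}^{(4)}(\kappa)\le F_{2\tau}(\kappa).\qquad∎$$

Consider a nonempty forest of complete binary trees, each with $H_\tau(\kappa)$ levels and with its leaves at level $0$. Let $\lambda$ be the total number of leaves. Let $\Omega$ be the open box of vectors $w$ with $w_v\in J_h$ for each vertex $v$ at level $h$. Volumes in a box are normalised so that the box has volume one.

**Lemma 4 (Ties).** *Let $P\subseteq\Omega$ be open and convex with volume at least $2^{-\kappa\lambda}$. Let $X$ be a set of at least $\lambda/\kappa$ leaves. Then there are $w\in P$ and an upward path $v_0,\dots,v_h$ with $v_0\in X$ such that*
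$$w_{v_j}\le\theta_h\qquad(0\le j\le h),$$
*with equality for exactly $\tau$ indices. If $\tau\ge1$, then moreover $h\ge1$ and $w_{v_0}=\theta_h$.*

*Proof.* We use induction on $\tau$, for all $\kappa$ and all forests at once. For $\tau=0$, take any $w\in P$, any $v_0\in X$, and $h=0$.

Let $\tau\ge1$. Write $w=(\xi,\omega)$, where $\xi\in(0,1)^\lambda$ consists of the leaf coordinates. Call $\omega$ *good* if the fibre $P_\omega=\{\xi:(\xi,\omega)\in P\}$ has volume at least $2^{-\kappa\lambda-1}$. By Fubini's theorem, the good $\omega$ have volume at least $2^{-\kappa\lambda-1}$.

Fix a good $\omega$. The projection of $P_\omega$ onto the coordinate of a leaf $v$ is an open interval $I_v(\omega)$. The product of the lengths of these intervals is at least $2^{-\kappa\lambda-1}\ge2^{-2\kappa\lambda}$. So at most $\lambda/(2\kappa)$ of them are shorter than $2^{-4\kappa^2}=4/K$. Each of the others contains a closed interval $[(i-1)/K,\,i/K]$ with $1\le i\le K$. Consequently, there are an index $i$ and a set $X'\subseteq X$ with $|X'|\ge\lambda/(2\kappa K)$ such that $\omega$ belongs to
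$$W(i,X')=\{\omega':\ I_v(\omega')\supseteq[(i-1)/K,\,i/K]\text{ for all }v\in X'\}.$$

This set is open and convex. Indeed, since fibres are convex, it is the intersection over $v\in X'$ of the projections onto $\omega$ of the open convex sets
$$P\cap\{\xi_v<(i-1)/K\}\qquad\text{and}\qquad P\cap\{\xi_v>i/K\}.$$

There are at most $K2^\lambda$ pairs $(i,X')$. So for one of them, with $|X'|\ge\lambda/(2\kappa K)$, the set $W=W(i,X')$ has volume at least
$$2^{-\kappa\lambda-1}/(K2^\lambda)\ \ge\ 2^{-(4\kappa^2+\kappa+4)\lambda}\ \ge\ 2^{-2\kappa K\lambda}.$$

The vertices in block $i$ form a forest of complete binary trees with $\lambda'=\lambda/2^{h_i}$ leaves. Let $P'$ be the projection of $W$ onto their coordinates. It is open and convex, with volume at least $2^{-2\kappa K\lambda}=2^{-\kappa_i\lambda'}$. The leaves in $X'$ have at least $\lambda'/(2\kappa K)\ge\lambda'/\kappa_i$ distinct ancestors at level $h_i$.

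Apply the induction hypothesis to $P'$ and these ancestors, after undoing the affine rescaling of block $i$. We obtain a point of $P'$ and a path $v_{h_i},\dots,v_h$ in block $i$ on which all weights are at most $\theta_h$, with exactly $\tau-1$ equalities. Extend the point to some $\omega\in W$, and extend the path down to a leaf $v_0\in X'$.

The threshold $\theta_h$ lies in $((i-1)/K,\,i/K]\subseteq I_{v_0}(\omega)$. So there is $\xi\in P_\omega$ with $\xi_{v_0}=\theta_h$. The vertices $v_1,\dots,v_{h_i-1}$ belong to earlier blocks, so their weights are below $(i-1)/K<\theta_h$. Hence $(\xi,\omega)$ has exactly $\tau$ equalities on the whole path, and $h\ge h_i\ge1$. ∎

**The HiMM.** Take a complete binary tree with $d$ levels. It has $\lambda=2^{d-1}$ leaves and $N<2\lambda$ vertices. For each vertex $v$, create an MM over $\{x,y\}$ with four unrefined states $\mathsf{open}_v$, $\mathsf{pick}_v$, $\mathsf{paid}_v$ and $\mathsf{goal}_v$. Its start state is $\mathsf{goal}_v$. If $v$ is not a leaf, add two *child states*, refined by the MMs of the children of $v$. For $v$ at level $h$, the transitions and costs are:

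| State | Input $x$ | Input $y$ |
|---|---|---|
| child state | $\mathsf{open}_v$, cost $1$ | $\mathsf{paid}_v$, cost $1$ |
| $\mathsf{open}_v$ | undefined | $\mathsf{pick}_v$, cost $1$ |
| $\mathsf{pick}_v$ | $\mathsf{paid}_v$, cost $2-w_v$ | $\mathsf{goal}_v$, cost $3-\theta_h$ |
| $\mathsf{paid}_v$ | $\mathsf{goal}_v$, cost $1$ | undefined |
| $\mathsf{goal}_v$ | $\mathsf{goal}_v$, cost $1$ | $\mathsf{goal}_v$, cost $1$ |

Let $v_0,\dots,v_h$ be an upward path from a leaf, with $h\ge1$. Set $s=\mathsf{open}_{v_0}$ and $t=\mathsf{goal}_{v_h}$. No transition descends, and the goal states are absorbing. Apart from final self-loops, the plans from $s$ to $t$ are therefore

- $x^j\,y\,x\,y^{h-j}\,x$, of cost $h+4-w_{v_j}$, for $0\le j\le h$;
- $x^h\,y\,y$, of cost $h+4-\theta_h$.

Only the plan with $j=0$ begins with $y$. Define
$$Y=\{w:\ w_{v_0}\ge\theta_h,\ \ w_{v_0}\ge w_{v_j}\text{ for }1\le j\le h\}.$$
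A planner must answer $y$ in the interior of $Y$, and must not answer $y$ outside $Y$.

**The offline step.** Put $\tau=\lfloor\alpha_\kappa(d)/2\rfloor-1$. We may assume $\tau\ge1$. Since $2\tau+1<\alpha_\kappa(d)$, Lemma 3 gives
$$H_\tau(2\kappa)\le F_{2\tau}(2\kappa)\le F_{2\tau}(F_{2\tau}(\kappa))\le F_{2\tau+1}(\kappa)<d.$$
Use the scheme $\mathcal S(\tau,2\kappa)$ on the lowest levels. On the remaining levels, fix all weights and thresholds to $1/2$. The costs are then positive affine functions of $w\in\Omega$.

Each test is either constant on $\Omega$ or vanishes only on a null set. Up to a null set, the offline tree thus divides $\Omega$ into at most $2^{\kappa N}\le2^{2\kappa\lambda}$ open convex cells, each leading to a single leaf. One cell $P$ has volume at least $2^{-2\kappa\lambda}$.

Apply Lemma 4 with parameter $2\kappa$ and with $X$ the set of all leaves. We obtain $w^*\in P$ and a path $v_0,\dots,v_h$ with $h\ge1$. For this path, $w^*\in Y$, and exactly $\tau$ of the inequalities defining $Y$ are tight at $w^*$. Their linear parts are linearly independent.

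**The online step.** Suppose the online tree for $P$ and $(s,t)$ always makes fewer than $\tau$ tests. Increasing $w_{v_0}$ slightly moves $w^*$ into the interior of $Y$. So $w^*$ is a limit of points of $P\cap\operatorname{int}Y$ at which none of the finitely many nonconstant online tests vanishes.

Infinitely many of these points follow the same branch, which must answer $y$. This branch is described by an open polyhedron
$$C=\{w:\ell_1(w)>0,\dots,\ell_{\tau'}(w)>0\},\qquad \tau'<\tau,$$
with $w^*\in\overline C$. Correctness gives $C\cap P\subseteq Y$. Since $P$ is open and $Y$ is closed, also $\overline C\cap P\subseteq Y$.

As $\tau'<\tau$, there is a direction $z$ annihilated by the linear parts of $\ell_1,\dots,\ell_{\tau'}$, but not by the linear parts of all $\tau$ tight inequalities. For small $\varepsilon>0$, both points $w^*\pm\varepsilon z$ lie in $\overline C\cap P$, and one of them lies outside $Y$. This is a contradiction.

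Finally, suppose the planner returns $D(s,t)$ instead. On each nonempty open set $C\cap P$, its output is an affine function equal to the minimum of the $h+2$ affine plan costs listed above. Finitely many proper affine subspaces cannot cover an open set. So the output coincides with one of these costs throughout $C\cap P$, and the corresponding plan is optimal there. Label the branch with the first input of that plan. The preceding argument used only these open sets, so it applies unchanged. ∎
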